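# Approximate Decision Tree Pruning: Raising Is Hard, Rearranging Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimally pruning a decision tree by subtree raising takes time $|I|^{\Theta(d)}$ under the Exponential Time Hypothesis, where $|I|$ is the input size and $d$ the number of features. We determine whether approximation removes this barrier. If the output must be obtained by raising, it does not: it is W[1]-hard with respect to $d$ to distinguish trees that can be pruned to size $|I|^{\varepsilon}$ without errors from trees in which every pruning has size plus errors at least $|I|^{1-\varepsilon}$. If the output may reorder and repeat the cuts of the input tree, it does: in $f(d,\varepsilon)\cdot|I|^{O(1)}$ time we match every point of the Pareto front of raising within a factor $1+\varepsilon$ in both size and errors. The tree sizes, the domain size, and the number of errors are all unrestricted, and $d$ can be replaced by the largest number of features on a root-to-leaf path.

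## 1 Introduction

The standard decision-tree learners grow a large tree and then prune it (Breiman et al., 1984; Quinlan, 1993). They use two operations. *Replacement* turns a subtree into a leaf, and *raising* substitutes the subtree of a child for the subtree of its parent. For replacement, all optimal tradeoffs between size and errors can be computed in polynomial time (Bohanec & Bratko, 1994; Almuallim, 1996).

Harviainen, Sommer, Sorge, and Szeider (2025a) showed that optimal raising is NP-hard. They solve it in $D^{2d}\cdot|I|^{O(1)}$ time for $d$ features with domain size $D$, and they rule out $f(d)\cdot|I|^{o(d)}$ time under the Exponential Time Hypothesis. The dependence on $D$ matters. Their benchmark trees have a median of eight features on a path, but domain sizes and tree sizes reach the hundreds, and their implementation finished on 26 of 40 datasets. They close by asking for stronger pruning operations and suggest allowing parts of the tree to be reconstructed.

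We study what can be guaranteed when the number of features is the only small quantity. For raising itself, essentially nothing can be guaranteed. With reconstruction, one can come arbitrarily close to every optimal raising. The stronger operation is thus the computationally easier way to obtain the benefits of raising.

**Problem statement.** The input $I$ consists of a set $E$ of $n$ examples in $\mathbb R^d$, each labeled blue or red, and a decision tree $T$. The *size* of a tree is its number of inner nodes, and $s$ denotes the size of $T$. Let $d_T\le d$ be the largest number of features on a root-to-leaf path of $T$.

A *raising* of $T$ is a tree obtained by raising operations. We allow its leaves to be relabeled, so raisings include the results of mixing in replacement operations. All our results also hold without relabeling. A *rearrangement* of $T$ is any decision tree whose cuts, that is, feature–threshold pairs, all occur in $T$.

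**Results for rearrangement.** Our main result is an algorithm that runs in $f(d_T,\varepsilon)\cdot|I|^{O(1)}$ time and outputs a list of rearrangements (Theorem 3.1). For every raising of size $\ell$ with $t$ errors, the list contains a tree of size at most $(1+\varepsilon)\ell$ with at most $(1+\varepsilon)t$ errors. The exponent of $|I|$ is an absolute constant.

Since the guarantee is multiplicative, error-free raisings are matched by error-free trees. It also yields a $(1+\varepsilon)$-approximation of the cost-complexity objective for every size penalty at once. The slack $\varepsilon$ cannot be removed (Proposition 4.2).

**Results for raising.** Unless $\mathrm{FPT}=\mathrm{W}[1]$, no $f(d)\cdot|I|^{O(1)}$-time algorithm that outputs a raising approximates the optimal size within a factor $|I|^{1-\varepsilon}$. This holds even if it may make $|I|^{1-\varepsilon}$ additional errors (Theorem 4.1). On the hard instances, returning $T$ unchanged makes no errors and loses a factor of at most $|I|$, so the bound is essentially tight. Table 1 gives an overview.

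| Output | Guarantee relative to an optimal raising | FPT for $d$? |
|---|---|---|
| raising | exact | no (Harviainen et al., 2025a) |
| raising | size factor $\lvert I\rvert^{1-\varepsilon}$ and $\lvert I\rvert^{1-\varepsilon}$ extra errors | no (Theorem 4.1) |
| any tree | exact | no (Proposition 4.2) |
| rearrangement | factor $1+\varepsilon$ in size and errors | **yes** (Theorem 3.1) |

*Table 1. Overview. The negative entries assume $\mathrm{FPT}\ne\mathrm{W}[1]$.*

**Earlier work and techniques.** We know of no published approximation algorithm for raising. The $D^{2d}$ barrier also appears in learning trees from scratch (Kobourov et al., 2023) and in local search (Harviainen et al., 2025b). Fixed-parameter algorithms that avoid $D$ require a small tree or few operations (Ordyniak & Szeider, 2021; Kobourov et al., 2023; Gahlawat & Zehavi, 2024; Harviainen et al., 2025a;b).

Our algorithm builds on several known ideas:

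- pushing a threshold as far as a budget allows (Ordyniak & Szeider, 2021);
- heavy–light decompositions (Sleator & Tarjan, 1983), which Harviainen et al. (2025a) use for fast classification;
- shifting (Hochbaum & Maass, 1985) and the approachability argument of Blackwell (1956);
- geometric thinning of dynamic programs and Pareto sets (Guha et al., 2001; Papadimitriou & Yannakakis, 2000);
- dyadic CART (Donoho, 1997; Chatterjee & Goswami, 2021), which we combine with the multilevel ranges of Bentley and Maurer (1980).

The new ingredient is a schedule of *resets*, which makes the dynamic program forget its history at a total cost of only an $\varepsilon$-fraction of the optimum.

Self-composition and hashing have been used to prove inapproximability for monotone circuits (Alekhnovich & Razborov, 2008; Marx, 2013). There the parameter is the solution size. Our reduction must instead pass all information through a bounded number of features.

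## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$. Intervals of positions, steps, and ranks consist of integers. Vectors are compared coordinatewise, and logarithms are to base 2.

An inner node with *cut* $e[i]\le x$ sends an example $e$ left if the inequality holds and right otherwise. Following Harviainen et al. (2025a), examples may coincide, and $T$ is *reasonable*: each leaf receives an example and carries a most frequent label. We assume $s\ge1$, so $2\le s+1\le n$.

*Sides and boxes.* Each edge of $T$ corresponds to a halfspace $\{e[i]\le x\}$ or $\{e[i]>x\}$. Its *side* is $(i,\le)$ or $(i,>)$, respectively. A root-to-leaf path has at most $m:=2d_T$ sides. Since no leaf is empty:

$$\text{Of two halfspaces with the same side on a root-to-leaf path, the upper contains the lower.}\tag{1}$$

A *box* is an intersection of halfspaces of $T$. It may be empty or all of $\mathbb R^d$.

*Raisings as leaf sets.* A raising operation deletes the leaves of a subtree, and any leaf can be deleted by raising its sibling. Up to labels, raisings $S$ therefore correspond to nonempty sets $Z$ of leaves of $T$.

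A node of $T$ is *active* if its subtree contains a leaf of $Z$. It is *kept* if both its children are active, and then the two edges to its children are also *kept*. The inner nodes of $S$ are the kept nodes.

For a node $u$ in the subtree of $v$, let $B_S(v,u)$ be the intersection of the halfspaces of the kept edges between $v$ and $u$. We write $B_S(u)$ if $v$ is the root. An example reaches $z\in Z$ in $S$ if and only if it lies in $B_S(z)$. For active $v$, the boxes $B_S(v,z)$ with $z\in Z$ below $v$ partition $\mathbb R^d$.

*Multicolored Clique.* Given a graph whose vertices are partitioned into $\kappa$ independent classes, this problem asks for a clique with one vertex from each class. It is W[1]-hard for $\kappa$ (Cygan et al., 2015). We may assume that $\kappa\ge3$. By adding isolated edges and vertices, we may also assume that every two classes are joined by an edge and that each class is a copy of $\{0,\dots,N-1\}$.

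## 3 An Approximation Scheme for Pruning by Rearrangement

**Theorem 3.1.** *Given $I$ and $\varepsilon\in(0,1]$, one can compute in $f(d_T,\varepsilon)\cdot|I|^{O(1)}$ time, for a computable function $f$, a list of rearrangements of $T$ with the following property. For every raising of $T$ with size $\ell$ and $t$ errors, the list contains a tree with size at most $(1+\varepsilon)\ell$ and at most $(1+\varepsilon)t$ errors.*

The exact algorithm is slow because $B_S(v)$ depends on the lowest kept edge of every side. A *reset* removes this dependence for some sides by shrinking the box to the boundaries it has in the unpruned tree. The slices that are cut off need subtrees of their own. We reset so rarely that a coarse approximation suffices for these subtrees. Between resets, we arrange that a box depends on boundedly many decisions, each with polylogarithmically many outcomes.

Throughout this section, let

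$$\alpha=m^{d_T},\quad \Lambda=1+\lfloor\log(s+1)\rfloor,\quad R=\lceil48m^2\alpha/\varepsilon\rceil,\quad \delta=\frac{\varepsilon}{16(2m+2)\Lambda},\quad\theta=1+\delta.$$

A quantity is *small* if it is at most $(\log 2n)^{g(d_T,\varepsilon)}$ for a computable $g$. Sums and products of small quantities are small. So are their powers with exponents that depend only on $d_T$ and $\varepsilon$. A small quantity is at most $f(d_T,\varepsilon)\cdot n$ for a computable $f$.

*Costs and contexts.* A *tree for* a box $B$ is a rearrangement evaluated on the examples in $B$. Its *cost* is the vector (number of leaves, number of errors). A *context from $B$ to $B'\subseteq B$* is a rearrangement with one unlabeled leaf, the *hole*, such that every example in $B$ that reaches the hole lies in the *exit box* $B'$. Its cost ignores the hole.

If we fill the hole with a tree for $B'$ or a context from $B'$, the resulting cost is at most the sum of the two costs. We always delete non-hole leaves that receive no example of $B$, unless only one leaf is left. Hence all costs lie in $\{0,\dots,n\}^2$. A list *offers* a vector $y$ if it has an entry of cost at most $y$.

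*Thinning.* For $\eta>0$, the *$\eta$-classes* of the nonnegative integers are $\{0\}$ and the ranges $[(1+\eta)^j,(1+\eta)^{j+1})$. To *$\eta$-thin* a list, we keep one entry for each pair of classes that occurs as a cost. If the entries have positions, we keep one with the largest position. Every deleted entry thus has a substitute with at most $1+\eta$ times its cost and no smaller position. By default $\eta=\delta$, and then a thinned list has at most $K$ entries for a small $K$.

For the analysis, fix a raising $S$ with leaf set $Z$. The algorithm does not know $S$. For $z\in Z$, let $c(z)=(1,\text{number of errors of }S\text{ at }z)$, and let $c(S)=\sum_z c(z)$. We will use the following fact:

$$\text{Among $R$ vectors in $\mathbb R_{\ge0}^2$, one is at most $2/R$ times their sum.}\tag{2}$$

Indeed, in each coordinate fewer than $R/2$ of the vectors exceed this bound.

### 3.1 Resets

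We begin with the coarse approximation. A box is *admissible* for a node $v$ if it is nonempty and restricts only features that are tested at proper ancestors of $v$.

**Lemma 3.2.** *Given $v$ and an admissible box $B$, one can compute a list of trees for $B$ in $f(d_T)\cdot|I|^{O(1)}$ time. If $v$ is active and $B\subseteq B_S(v)$, the list offers $\alpha\sum_z c(z)$, where the sum is over the leaves $z\in Z$ below $v$ with $B\cap B_S(v,z)\neq\emptyset$.*

*Proof.* **Canonical Boxes:** The thresholds of a feature split $\mathbb R$ into at most $s+1$ intervals. Arrange them in order as the leaves of a tree of depth at most $d_T$ with at most $b=\lceil(s+1)^{1/d_T}\rceil$ children per node. Identify each node with the union of its leaves. An interval is *canonical* if it is a union of consecutive children of one node. Each real number lies in at most $d_Tb^2$ canonical intervals.

Two intersecting canonical intervals are nested or have a canonical union. So if $J$ is an interval that is a union of leaves, its maximal canonical subintervals form a partition $\Pi(J)$. If $J\neq\mathbb R$, each part consists of children of a node that meets $J$ but is not contained in $J$. Each level has at most two such nodes, and each of them yields at most one part. Thus $|\Pi(J)|\le m$. For $J'\subseteq J$, maximality implies that each part of $\Pi(J')$ lies in a part $F$ of $\Pi(J)$, and that the parts inside $F$ form $\Pi(F\cap J')$.

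Define canonical boxes and $\Pi(B)$ by taking products, and let $\Pi(\emptyset)=\emptyset$. For all boxes $B$ and $B'$,

$$\Pi(B\cap B')=\bigsqcup_{F\in\Pi(B)}\Pi(F\cap B').\tag{3}$$

**Definition of the DP Table:** For each node $v$ and each admissible canonical box $F$, we compute a list $Q[v,F]$ of trees for $F$. For any other admissible box $B$, the list $Q[v,B]$ is formed by splitting $B$ into the grid $\Pi(B)$ and using a tree from $Q[v,F]$ in each part $F$. In every list we retain, for each number of leaves, one tree with the fewest errors. Lists can therefore be combined one at a time in polynomial time.

**Recurrence:** If $v$ is a leaf or $F$ contains no example, $Q[v,F]$ holds one leaf with a most frequent label. Otherwise, let $u,w$ be the children of $v$, reached through the halfspaces $H_u,H_w$. Take the trees in $Q[u,F]$ and $Q[w,F]$. If $F$ meets both halfspaces, also take the trees that start with the cut of $v$ and continue with trees from $Q[u,F\cap H_u]$ and $Q[w,F\cap H_w]$.

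**Correctness:** Write $B_z=B\cap B_S(v,z)$. We claim that, for active $v$ and every admissible $B$, the list $Q[v,B]$ offers

$$\sum_{z\in Z\text{ below }v}\bigl(|\Pi(B_z)|,\ \text{number of examples in $B_z$ whose label differs from that of $z$ in $S$}\bigr).$$

By (3), it suffices to consider canonical $B$. The two base cases are immediate. If $v$ is not kept, apply induction to its active child. If $v$ is kept, apply induction to each child whose halfspace meets $B$. This proves the claim.

Since $B_z$ restricts only features on the path to $z$, we have $|\Pi(B_z)|\le\alpha$. If $B\subseteq B_S(v)$, then $B_z\subseteq B_S(z)$, and the stated bound follows.

**Running Time:** For each node, at most $n(d_Tb^2)^{d_T}\le(4d_T)^{d_T}n(s+1)^2$ admissible canonical boxes contain an example. Only these need to be stored. ∎

For a set $A$ of sides, let $C_v^A$ be the intersection of all halfspaces with a side in $A$ on the path from the root to $v$, whether kept or not. For a side $i$, let

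$$\tau(v,i)=\sum\{c(z): z\in Z\text{ is below }v\text{ and no kept edge between $v$ and $z$ has side }i\}.$$

A reset of side $i$ at $v$ has to pay again only for these leaves.

**Lemma 3.3.** *For $|A|\le m$, there is an $f(d_T)\cdot|I|^{O(1)}$-time procedure $\mathrm{Reset}(B,v,A)$ that returns a thinned list of contexts from $B$ to $B\cap C_v^A$. If $v$ is active and $B\subseteq B_S(v)$, the list offers $\theta\alpha\sum_{i\in A}\tau(v,i)$.*

*Proof.* By (1), $C_i:=C_v^{\{i\}}$ is a halfspace or $\mathbb R^d$. For each $i\in A$ with $B\setminus C_i\ne\emptyset$, obtain $B_i$ from $B\setminus C_i$ by dropping the restrictions on features not tested above $v$. The context tests these halfspaces in turn and sends the examples outside $C_i$ to a tree for $B_i$ from Lemma 3.2. Combine the lists as before, and thin the result.

If $B\subseteq B_S(v)$, then $B_i\subseteq B_S(v)\setminus C_i$, because the latter box restricts only features tested above $v$. If a kept edge between $v$ and $z$ has side $i$, then $B_S(v,z)\subseteq C_i$ by (1). Such a leaf $z$ does not appear in the sum of Lemma 3.2 for $B_i$. ∎

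### 3.2 Finding reset positions

Choosing reset positions along a path of $T$ is a shortest-path problem with two criteria. Trying all pairs of positions would cost a factor of $s$ on each of $m$ recursion levels. The next lemma replaces this factor by a small one.

Consider positions $0,\dots,N$ with $N\le n$. A *probe* $(a,b)$, where $0\le a<b\le N$, returns arcs from $a$ to positions in $(a,b]$, with costs in $\{0,\dots,n\}^2$. It *covers* the positions in $(a,b]$.

A *promise* consists of positions $0=p_0<\dots<p_r\le N$ and vectors $Y_1,\dots,Y_r$ such that every probe $(a,b)$ with $p_{j-1}\le a<p_j\le b$ returns an arc to $p_j$ of cost at most $Y_j$.

**Lemma 3.4.** *One can compute a small number of paths starting at $0$ while covering each position by a small number of probes. For every promise, one of the paths ends at a position at least $p_r$ and costs at most $\theta\sum_jY_j$. The time outside the probes is polynomial in $n$, $1/\delta$, and the number of returned arcs.*

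*Proof.* By rounding down and capping, assume $Y_j\in\{0,\dots,n\}^2$. Let $\gamma=\delta/30$, $q=\lceil4\gamma^{-4}\rceil+1$, and $\eta=\gamma/(2q\log 2n)$.

**One Criterion:** A *sweep* has a source $a_0$ and a vector $w$ of two positive integers. An arc of cost $y$ has length $\langle w,y\rangle$. Set $\mathrm{dist}(a_0)=0$ and all other labels to $\infty$. For $x=1,\dots,N$, do the following.

1. Let $2^h$ be the largest power of two dividing $x$, and let $\mu$ be the least label in $[x-2^h,x)$. Skip $x$ if $\mu=\infty$.
2. For each $\eta$-class of the finite values $\mathrm{dist}(a)-\mu$ in this interval, take the largest such $a$ and probe $(a,\min\{N,x+2^h-1\})$.
3. Relax the returned arcs that end at positions at least $x$.

Labels left of $x$ are final when $x$ is processed. For fixed $h$, the ranges $(x-2^h,x+2^h)$ are disjoint. Each position is thus covered by a small number of probes, provided that the entries of $w$ are polynomial in $n/\gamma$.

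Let $\Delta(x)=\min_{a\ge x}\mathrm{dist}(a)$ at the end of the sweep. This function is nondecreasing. We claim that, if $a_0\ge p_i$ and $j\geq i$, then

$$\Delta(p_j)\le(1+\gamma)\langle w,Y_{i+1}+\dots+Y_j\rangle.\tag{4}$$

We have $\Delta(p_i)=0$. For $g\in(i,j]$, let $a\ge p_{g-1}$ attain $\Delta(p_{g-1})$. If $a\ge p_g$, then $\Delta(p_g)=\Delta(p_{g-1})$.

Otherwise, choose $x\in(a,p_g]$ divisible by the largest power of two, say $2^h$. Then $x-2^h\le a$ and $p_g<x+2^h$. The sweep probes from some $a'\in[a,x)$ in the class of $a$, and the promise applies to this probe. Since $\mathrm{dist}(a)\le\Delta(x)$ and $\mu\ge\Delta(x-2^h)$,

$$\Delta(p_g)\le\Delta(p_{g-1})+\langle w,Y_g\rangle+\eta\bigl(\Delta(x)-\Delta(x-2^h)\bigr).$$

All values $\Delta(p_g)$ are finite by induction, and different $g$ give different $x\le p_j$. For each $h$, the differences in the last term therefore sum to at most $\Delta(p_j)$. There are at most $\log 2n$ values of $h$, and $\eta\log 2n\le\gamma/2$. This proves (4).

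**Two Criteria:** Let $\mathcal W$ be the set of pairs of numbers of the form $\lceil(1+\gamma)^j\rceil\le4n^2/\gamma^2$ with $j\geq 0$. Start with the list containing the empty path and perform $q$ phases. In each phase, extend each path in the list from its endpoint $a_0$ in all of the following ways:

- by nothing;
- by an arc from the probe $(a_0,N)$, if $a_0<N$;
- by a path realizing a finite label in a sweep from $a_0$ with some $w\in\mathcal W$.

Then $\eta$-thin the list, using endpoints as positions. The number of paths and the coverage are small.

**Correctness:** Rescale each coordinate by the corresponding coordinate of $\sum_jY_j$, or by $1$ if that is zero. Then $\sum_jY_j\le(1,1)$. Write $|\cdot|$ for the 1-norm and $\|\cdot\|$ for the 2-norm.

Greedily split $Y_1,\dots,Y_r$ into consecutive groups, each of which is a single vector or has total 1-norm at most $\gamma^4$. Two adjacent groups together exceed $\gamma^4$, so there are at most $q$ groups.

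In phase $g$, we choose an extension that reaches or passes the last position of group $g$. We then continue with the substitute of the extended path. Let $y_g$ be the sum of the group and $z_g$ the cost of the extension. Let $e_g$ be the coordinatewise positive part of $\sum_{g'\le g}(z_{g'}-y_{g'})$.

For a group with a single vector, one of the first two options gives $z_g\le y_g$, so $\|e_g\|\le\|e_{g-1}\|$.

For any other group, let $u=e_{g-1}/\|e_{g-1}\|$, with $u=0$ if $e_{g-1}=0$, and let $\omega=u+(\gamma,\gamma)$. In the original units, the weights $n^2\gamma^{-2}\omega$ lie between $1/\gamma$ and $2n^2/\gamma^2$. Some $w\in\mathcal W$ thus approximates them from above within a factor $1+2\gamma$. By (4), there is an extension with $\langle\omega,z_g\rangle\le(1+4\gamma)\langle\omega,y_g\rangle$. Since $\langle u,y_g\rangle\le|y_g|$, this implies

$$\langle u,z_g-y_g\rangle\le6\gamma|y_g|\qquad\text{and}\qquad|z_g|\le2|y_g|/\gamma.$$

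Using $|y_g|\le\gamma^4$, we obtain

$$\|e_g\|^2\le\|e_{g-1}+z_g-y_g\|^2\le\|e_{g-1}\|^2+12\gamma\|e_{g-1}\|\,|y_g|+5\gamma^2|y_g|.$$

Let $\Phi=\max_g\|e_g\|$. Summing gives $\Phi^2\le24\gamma\Phi+10\gamma^2$, so $\Phi\le25\gamma<1$. In the original units, $\sum_gz_g\le(1+25\gamma)\sum_jY_j$. For a zero coordinate of $\sum_jY_j$, this follows from integrality. Thinning contributes a factor $(1+\eta)^q\le1+\gamma$, and $(1+\gamma)(1+25\gamma)\le\theta$. ∎

### 3.3 One heavy path

At each inner node of $T$, call a child with the most leaves *heavy* and the other child *light*. A *head* is the root or a light child. Each root-to-leaf path contains at most $\Lambda$ heads.

Fix a path $v_1,\dots,v_{q+1}$ that leads from a head through heavy children to a leaf. For a *position* $p\in[q]$, let $w_p$ be the light child of $v_p$. Let $H_p$ and $\sigma_p$ be the halfspace and the side of the edge $v_pv_{p+1}$. Position $p$ is *kept* if $v_p$ is, and then we put $\tau_p=\tau(v_{p+1},\sigma_p)$.

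For now, assume an oracle $\mathrm{Enter}(w_p,B)$ that returns a thinned list of trees for $B$. Assume also that there are a box $B^*$ and vectors $y_p$ such that

$$\mathrm{Enter}(w_p,B)\text{ offers }y_p\text{ whenever $p$ is kept and }B\subseteq B^*\cap B_S(w_p).\tag{5}$$

A *run* is a set $X$ of kept positions that are consecutive among the kept positions. A box $B$ *fits* $X$ if $X=\emptyset$ or $B\subseteq B^*\cap B_S(v_{\min X})$. Let

$$H_X=\bigcap_{p\in X}H_p,\qquad\beta_j(X)=\sum_{p\in X}\Bigl(y_p+\frac{2j\alpha}{R}\tau_p\Bigr).$$

If $B$ fits $X$ and $X'$ is a prefix of $X$, then every box inside $B\cap H_{X'}$ fits $X\setminus X'$.

**Lemma 3.5.** *For a set $A$ of $j\le m$ sides, a box $B$, and an interval $J$ of positions, there is a procedure $\mathrm{Peel}(A,B,J)$ that returns a small number of contexts from $B$ and has the following properties.*

1. *Let $X\subseteq J$ be a run whose sides lie in $A$. If $B$ fits $X$, some returned context has its exit box inside $B\cap H_X$ and costs at most $\theta^{2j}\beta_j(X)$.*
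2. *For each $p\in J$, it makes a small number of calls $\mathrm{Enter}(w_p,\cdot)$ and $\mathrm{Reset}(\cdot,v_{p+1},\cdot)$. It makes no such calls for $p\notin J$. Its time outside the oracle is $f(d_T,\varepsilon)\cdot|I|^{O(1)}$.*

*Proof.* We use induction on $j$. For $j=0$, return the context that consists of the hole alone. Let $j\ge1$. A run with sides in $A$ is *short* if some side of $A$ occurs in it either not at all or only at its last position. Subruns of short runs are short.

**Short Runs:** The procedure $\mathrm{Round}(B,J)$ considers each $i\in A$ and each context returned by $\mathrm{Peel}(A\setminus\{i\},B,J)$, say with exit box $B'$. It outputs this context and the following extensions of it. For every $p\in J$ with $\sigma_p=i$, form the contexts from $B'$ to $B'\cap H_p$ that consist of the cut of $v_p$ and a tree from $\mathrm{Enter}(w_p,B'\setminus H_p)$. Thin their joint list, using $p$ as the position, and append each survivor.

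Suppose that $X\subseteq J$ is short and $B$ fits $X$. We claim that some output has its exit box inside $B\cap H_X$ and costs at most

$$\theta^{2j-1}\beta_{j-1}(X).\tag{6}$$

If $X$ omits a side of $A$, this follows by induction. Otherwise, its last position $p$ is the only one with side $i=\sigma_p$. Induction handles $X\setminus\{p\}$ and gives $B'\subseteq B^*\cap B_S(v_p)$. By (5), there is a context for $p$ of cost at most $y_p$. Its substitute has a position $p'\ge p$, and $H_{p'}\subseteq H_p$ by (1). This proves the claim.

The procedure $\mathrm{Block}(B,J)$ applies $\mathrm{Round}$ $R$ times in succession, in all possible ways. It achieves (6) for every concatenation of at most $R$ short runs.

**Arbitrary Runs:** Renumber the positions so that $J=[N]$. Put $B_0=B$ and $B_p=B\cap C^A_{v_{p+1}}$ for $p\in[N]$. To answer a probe $(a,b)$, call $\mathrm{Block}(B_a,(a,b])$. For each output, with exit box $B'$, and each $p\in(a,b]$, append the contexts from $\mathrm{Reset}(B',v_{p+1},A)$. Since $B'\subseteq B$, the results are contexts from $B_a$ to $B_p$. They serve as the arcs from $a$ to $p$.

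Apply Lemma 3.4. A returned path that ends at $a$ yields a context from $B$ to $B_a$. Append each output of $\mathrm{Block}(B_a,J)$ to it, and return all the results.

**Correctness:** Split $X$ from the left into minimal pieces that contain all sides of $A$, followed by a remainder that omits a side. The pieces and the remainder are short. Number the pieces, and select those in one residue class modulo $R$. By (2), we can choose the class so that the sum of $\tau_p$ over the selected pieces is at most $\frac2R\sum_{p\in X}\tau_p$. Let $p_1<\dots<p_r$ be the last positions of the selected pieces, and let $p_0=0$.

Consider a probe $(a,b)$ with $p_{g-1}\le a<p_g\le b$. We have $B_a\subseteq B\cap H_{X\cap[a]}$. So $B_a$ fits $X\cap(a,p_g]$, which is a concatenation of at most $R$ short runs. By (6), Block produces an exit box inside $B_S(v_{p_g+1})$, and Lemma 3.3 applies to the subsequent reset.

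For $i\in A$, we have $\tau(v_{p_g+1},i)\le\tau_p$, where $p$ is the last position with side $i$ in the piece ending at $p_g$. We therefore obtain a promise with

$$Y_g=\theta^{2j-1}\beta_{j-1}\bigl(X\cap(p_{g-1},p_g]\bigr)+\theta\alpha\sum_{p\text{ in the piece ending at }p_g}\tau_p.$$

Lemma 3.4 gives a path to some $a\ge p_r$ of cost at most $\theta\sum_gY_g$. The run $X\cap(a,N]$ consists of at most $R$ short runs, so the final Block handles it. The total cost is at most

$$\theta^{2j}\beta_{j-1}(X)+\theta^2\frac{2\alpha}R\sum_{p\in X}\tau_p\le\theta^{2j}\beta_j(X).$$

**Running Time:** Let $\Gamma_j$ bound both the number of outputs and the number of calls per position, with $\Gamma_0=1$. Round has at most $G=m(K+1)\Gamma_{j-1}$ of each. Block has at most $G^R$ outputs and $RG^R$ calls per position. If $P$ is the small bound from Lemma 3.4, we can take $\Gamma_j=3RPG^R$. Hence $\Gamma:=\Gamma_m$ is small. The remaining work is polynomial in $|I|$ and $\Gamma$, apart from the factor $f(d_T)$ in Lemma 3.3. ∎

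### 3.4 The whole tree

Applying Lemma 3.5 recursively would multiply the number of boxes by $\Gamma$ at each of up to $\Lambda$ heads. To avoid this, we also reset at heads. The following schedule keeps the history short and charges each leaf rarely.

Let $A_1,A_2,\dots$ be a finite sequence of sets whose union has at most $m$ elements. Write $A(a,u]=A_{a+1}\cup\dots\cup A_u$. Step $0$ has *level* $m+1$. For $u\ge1$, let $r_j(u)$ be the last step before $u$ with level at least $j$. The level of $u$ is the largest $j\in\{0,\dots,m\}$ with $|A(r_j(u),u]|\ge j$. For this $j$, put

$$r(u)=r_{j+1}(u),\qquad A^u=A(r(u),u].$$

Given a shift $\rho\in[R]$, step $u$ is a *reset step* if the number of steps of level $j$ in $(r(u),u]$ is congruent to $\rho$ modulo $R$.

Maintain a stack that initially contains $0$. At a reset step $u$, pop all entries larger than $r(u)$ and then push $u$. At any other step, only push $u$. Everything up to step $u$ depends only on $\rho$ and $A_1,\dots,A_u$. Each step $u\geq 1$ is a reset step for exactly one shift.

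**Lemma 3.6.** *(a) Before step $u$, the entry $r(u)$ is on the stack. (b) The stack never has more than $L:=(R+1)^{m+1}$ entries. (c) For each element $i$, at most $m+1$ steps $u$ at or after the last occurrence of $i$ satisfy $i\in A^u$.*

*Proof.* (a) Let $u$ have level $j$. Each step $u'$ strictly between $r(u)$ and $u$ has level at most $j$. Thus $r(u')\ge r(u)$, and $u'$ does not pop $r(u)$.

(b) Consider intervals $(a,u]$ in which all steps have level at most $j$, while $a$ has a larger level. Let $G_j$ be the maximum number of stack entries in such an interval after step $u$, with $G_{-1}=0$. The last reset step of level $j$ in the interval pops all earlier entries of the interval. Fewer than $R$ steps of level $j$ follow it, or follow $a$ if there is no such reset step. They split the rest into at most $R$ intervals of the kind counted by $G_{j-1}$. So $G_j\le R+RG_{j-1}$, which gives $G_m+1\le L$.

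(c) Let $u$ have level $j$. Then $|A^u|\le j$, by the maximality of $j$ or because $j=m$. Hence $A^u=A(r_j(u),u]$. Let $u_0\le u$ be the last occurrence of $i$. If $i\in A^u$, then $u_0>r_j(u)$, so $u$ is the first step at or after $u_0$ with level at least $j$. There is at most one such step for each $j$. ∎

*Proof of Theorem 3.1.* **Definition of the DP Table:** For a head $h$ and boxes $B_1\supseteq\dots\supseteq B_j$ with $j\le L$, the entry $\mathrm{Solve}(h;B_1,\dots,B_j)$ is a thinned list of trees for $B_j$. Entries are computed on demand and stored. We output $\mathrm{Solve}(\text{root};\mathbb R^d)$.

**Recurrence:** Run Peel from $B_j$ on the heavy path of $h$, with all its positions and sides. For each returned context, with exit box $B'$, fill the hole in the following ways: with a single leaf carrying a most frequent label in $B'$, or with a tree from $\mathrm{Enter}(w_p,B')$ for any position $p$. Thin the result.

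Every call $\mathrm{Enter}(w,B)$ has $B\subseteq B_j$. We answer it by thinning the union of the following lists.

- If $j<L$, take $\mathrm{Solve}(w;B_1,\dots,B_j,B)$.
- For every $g\le\min\{j,L-1\}$ and every set $A$ of sides on the path to $w$, fill the contexts from $\mathrm{Reset}(B,w,A)$ with the trees from $\mathrm{Solve}(w;B_1,\dots,B_g,B_g\cap C_w^A)$.

The second option is valid because $B\subseteq B_g$.

**Correctness:** Fix a shift $\rho$. For an active head $h$, let $h_0,\dots,h_u=h$ be the heads on its path from the root. Let $A_k$ be the set of sides of the kept edges between $h_{k-1}$ and $h_k$. Apply the schedule to this sequence, and let $u_1<\dots<u_j=u$ be the stack after step $u$. Call $(B_1,\dots,B_j)$ *good for $h$* if $B_g\subseteq B_S(h_{u_g})$ for all $g$.

Put $x(h)=\alpha\sum_{i\in A^u}\tau(h,i)$ if $u$ is a reset step, and $x(h)=0$ otherwise. Define

$$U(h)=\sum_zc(z)+\frac{2m\alpha}R\sum_p\tau_p+\sum_{h'}x(h').$$

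Here $z$ ranges over the leaves of $Z$ in the subtree of $h$, $p$ over the kept positions of all heavy paths in that subtree, and $h'$ over its active heads other than $h$. Let $\nu(h)$ be the largest number of heads on a path from $h$ to a leaf. We claim that, for every good tuple, Solve offers $\theta^{(2m+2)\nu(h)}U(h)$.

We use induction from the leaves. Let $w$ be an active light child of a node on the heavy path of $h$, and let $B\subseteq B_j\cap B_S(w)$. If step $u+1$ of the sequence for $w$ is not a reset step, then $(B_1,\dots,B_j,B)$ is good for $w$.

Otherwise, Lemma 3.6(a) gives $r(u+1)=u_g$ for some $g$. All kept edges between $h_{u_g}$ and $w$ have their sides in $A=A^{u+1}$. Thus $B_g\cap C_w^A\subseteq B_S(w)$, and $(B_1,\dots,B_g,B_g\cap C_w^A)$ is good for $w$.

In both cases, the tuple has length at most $L$ by Lemma 3.6(b). By induction and Lemma 3.3, $\mathrm{Enter}(w,B)$ offers

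$$y(w):=\theta^{(2m+2)(\nu(h)-1)+1}\bigl(U(w)+x(w)\bigr).$$

So (5) holds with $B^*=B_j$ and $y_p=y(w_p)$.

Apply Lemma 3.5 to the run $X$ of all kept positions. It gives a context of cost at most $\theta^{2m}\beta_m(X)$ whose exit box lies inside $B_S(v)$, where $v$ is the last active node of the heavy path. If $v$ is a leaf, the hole can be filled at cost at most $c(v)$. Otherwise, the light child $w$ of $v$ is active and $B_S(w)=B_S(v)$, so the hole can be filled at cost at most $y(w)$. Adding these costs, with one more factor $\theta$ for thinning, proves the claim.

**Choice of the Shift:** A leaf $z$ contributes to $\tau_p$ only if the heavy edge at $p$ is the last kept edge of its side on the path to $z$. Hence $\sum_p\tau_p\le m\,c(S)$.

Similarly, $z$ contributes to $\tau(h_u,i)$ only if $i$ does not occur after step $u$ in the sequence for the path to $z$. By Lemma 3.6(c), the sum of $x(h)$ over all active heads and all shifts is at most $\alpha m(m+1)c(S)$. By (2), some shift satisfies

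$$U(\text{root})\le\Bigl(1+\frac{2m^2\alpha+2m(m+1)\alpha}R\Bigr)c(S)\le\Bigl(1+\frac\varepsilon8\Bigr)c(S).$$

Since $\theta^{(2m+2)\Lambda}\le e^{\varepsilon/16}$, the output offers $(1+\varepsilon/2)c(S)$. If $S$ has size $\ell$, the corresponding tree has size at most $\lfloor(1+\varepsilon/2)(\ell+1)\rfloor-1\le(1+\varepsilon)\ell$.

**Running Time:** Let $M_j$ be the maximum, over all heads, of the number of distinct tuples of length $j$ for which Solve is called at that head. We have $M_1=1$.

One table entry calls Enter at most $2\Gamma$ times for each light child. The first option of Enter therefore creates at most $2\Gamma M_{j-1}$ tuples of length $j$ at a head.

By induction, every proper prefix of a tuple in use is itself a tuple used at an ancestor head. A tuple created by the second option is determined by the head, such a prefix, and $A$. This option therefore creates at most $2^m\Lambda M_{j-1}$ tuples of length $j$.

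It follows that $M_j\le(2\Gamma+2^m\Lambda)^{L}$, which is small. The table thus has a small number of entries per head, and each is computed in $f(d_T,\varepsilon)\cdot|I|^{O(1)}$ time. ∎

## 4 Hardness Results for Subtree Raising

We now show that both relaxations in Theorem 3.1 are necessary. Without rearrangement, no useful approximation is possible.

**Theorem 4.1.** *For every fixed $\varepsilon\in(0,1/2)$, it is W[1]-hard with respect to $d$ to distinguish the following cases, even if $T$ has no errors.*

1. *Some raising of $T$, with its original leaf labels, has size at most $|I|^\varepsilon$ and no errors.*
2. *For every raising of $T$, with any leaf labels, size plus errors is at least $|I|^{1-\varepsilon}$.*

*Proof.* We reduce from Multicolored Clique.

**Outline:** The tree consists of nested gadgets in which a raising must spell out a clique, one digit of each vertex at a time. It pays for the next digits by keeping one subgadget for each symbol of their codeword. If it pays for few symbols, some other subgadget receives uniquely determined digits. In a no-instance, this cannot continue until the last digit. If it pays for many symbols, it faces the same choice again in each of the many subgadgets it kept, so the loss compounds. Features are reused at every second nesting level.

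**Codes and Hash Functions:** Fix $\gamma\le\varepsilon/20$ such that $1/\gamma$ is an integer. Let

$$b=2\kappa/\gamma,\qquad Q=(2b)^{1/\gamma},\qquad \Theta=Q^{1-\gamma}.$$

An *option* is a vector $o\in\{0,\dots,Q-1\}^\kappa$. Assign to each option a *codeword* $W(o)\subseteq[b]\times[Q]$ with exactly one element for each first coordinate. We require that every set $P$ with $|P|<\Theta$ contains the codewords of fewer than $bQ$ options.

Such an assignment exists. A uniformly random codeword lies in a fixed such $P$ with probability at most $(\Theta/Q)^b=Q^{-2\kappa}$. The probability that $bQ$ options have their codewords in $P$ is thus at most $Q^{-\kappa bQ}<2^{-bQ}$, and there are at most $2^{bQ}$ sets $P$. We find an assignment by brute force.

Choose a prime $p$ with $\kappa(bQ)^2<p\le2\kappa(bQ)^2\le Q^4$. For $x\in\mathbb F_p$, let $h_x(o)=\sum_ko_kx^{k-1}\in\mathbb F_p$. Two options collide for fewer than $\kappa$ values of $x$. So on any set of at most $bQ$ options, some $h_x$ is injective.

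Pad the color classes so that $N=Q^a$ for an integer $a$ and $N$ exceeds a sufficiently large computable function of $\kappa$. Put $r_0=a/\gamma$ and $X=Q^{r_0}=N^{1/\gamma}$.

**Construction:** *Description of the gadgets.* A *gadget* is a path of inner nodes, called *items*. The left child of an item is the next item or, for the last item, the gadget's *end terminal*. The right child of an item is a *terminal* or a child gadget. Terminals will be expanded into small trees. Each item belongs to a *channel*.

A gadget of type $(i,r)$, where $0\le i\le a$ and $0\le r\le r_0$, has the following items in order.

- For each $k\in[\kappa]$, it has *register* $k$. This consists of items with values $0,\dots,Q^i-1$ on one channel, followed by items with values $Q^i-1,\dots,0$ on a second channel.
- If $i=a$, it has an *edge item* for each edge of the graph, with one channel for each pair of classes.
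- If $i<a$ and $r\ge1$, it has a *retry item* for each element of $[b]\times[Q]$, carrying a child gadget of type $(i,r-1)$. These are followed by an *advance item* for each $(x,y)\in\mathbb F_p^2$, carrying a child gadget of type $(i+1,r)$. Each retry or advance item has its own channel.

Register and edge items carry terminals. The root gadget has type $(0,r_0)$.

Given a raising, a terminal or gadget is *active* if its topmost node is. An item is *selected* if its right child is active. The *literal* of an item states that this item, or a later item of its gadget on the same channel, is selected. A value is *available* in a register if the literals of both its items hold.

*Description of the requirements.* An active terminal must satisfy the following requirements. Here $P$ denotes the set of selected retry items of the parent gadget.

1. For an item with value $v$ in register $k$ of a retry child: $v$ is available in register $k$ of the parent.
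2. For an item with value $v$ in register $k$ of the advance child $(x,y)$: $\lfloor v/Q\rfloor$ is available in register $k$ of the parent. In addition, either $|P|\ge\Theta$, or some option $o$ has $W(o)\subseteq P$, $h_x(o)=y$, and $o_k=v\bmod Q$.
3. For an edge item: both endpoints are available in the corresponding registers of its gadget.
4. For the end terminal, if $i=a$: for each pair of classes, an edge item is selected.
5. For the end terminal, if $i<a$ and $r\ge1$: for each $x$, an advance item $(x,y)$ is selected.

Each requirement is a conjunction of *clauses*, that is, of nonempty disjunctions of literals on distinct channels of one gadget. For the second part of Requirement 2, this holds because it is monotone in $P$ and true for $P=[b]\times[Q]$. At most $2^{bQ}$ clauses are needed for it.

An active gadget is *sound* if its end terminal is active and all its own active terminals satisfy their clauses.

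*Description of the input tree.* Number the items and terminals in in-order by ranks $1,\dots,\Omega-1$. Create two features per channel, one for gadgets at even nesting depth and one for those at odd depth. An item tests whether the feature of its channel is at most the item's rank.

Add two more features $g_1,g_2$. A terminal of rank $\rho$ tests $g_1\le\rho$ and, if this holds, $g_2\le-\rho$. It answers red if both tests hold and blue otherwise. The number of features depends only on $\kappa$.

*Description of the data set.* The *home* of a terminal is the point whose channel features all equal the terminal's rank. In $T$, the home follows the path to that terminal. At each home, place a red example with $(g_1,g_2)=(-\Omega,-\Omega)$ and two blue examples with $(\Omega,-\Omega)$ and $(-\Omega,\Omega)$. Every unpruned terminal classifies these examples correctly, and they make all leaves of $T$ nonempty.

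A *check* consists of a point in the channel features and an interval $[\rho_1,\rho_2]$ of ranks. It contributes two examples at that point: a red one with $(g_1,g_2)=(-\Omega,-\Omega)$ and a blue one with $(\rho_1,-\rho_2)$. In any raising, both reach the same terminal. If its rank lies in $[\rho_1,\rho_2]$, they agree on both its cuts, so one of them is misclassified. If its rank lies outside the interval and the terminal is unpruned, both are classified correctly.

A gadget of type $(i,r)$ *owns* $Q^r$ copies of each of the following checks.

- The first check uses the home of the end terminal and the interval of all other ranks in the gadget's subtree. If the gadget is active, the point reaches a terminal in this interval exactly when the end terminal is inactive.
- For each clause of each of the gadget's own terminals $z$, there is a check whose interval contains only the rank of $z$. Its point is the home of $z$, except that for each literal, say of an item with rank $\rho$, that item's feature is set to $\rho+1/2$.

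Consider a check of the second kind. The items on the channels of its clause are ancestors of $z$ that have $z$ in their left subtree, and the ranks of such ancestors decrease downwards. No lower ancestor uses their features, because a clause refers only to the gadget of $z$ or its parent, and these have different parities. The point therefore disagrees with the path to $z$ exactly at the items whose selection satisfies the clause. If $z$ is active, such an item is kept if and only if it is selected. So the point reaches $z$ if and only if $z$ is active and the clause fails.

We conclude:

- **(A)** If an active gadget of type $(i,r)$ is not sound, at least $Q^r$ of the examples it owns are misclassified.
- **(B)** If all active gadgets are sound and all active terminals are unpruned with their original labels, there are no errors.

Since all clauses are nonempty, (B) shows that $T$ has no errors. In particular, $T$ is reasonable.

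*Size of the instance.* The number of gadgets reached through exactly $j$ retry items is at most

$$\sum_{i\le a}\binom{i+j}{i}p^{2i}(bQ)^j\le(a+1)2^ap^{2a}(2b)^jQ^j\le N^{10}Q^j.$$

Here we used $(a+1)2^a\le N$, $p^a\le N^4$, and $(2b)^j\le Q^{\gamma r_0}=N$. By the padding, each of these gadgets has at most $N^3$ terminals and distinct checks. Each of its checks has $Q^{r_0-j}$ copies. Summing over $j$ and allowing for the encoding gives

$$X\le|I|\le N^{15}X=X^{1+15\gamma}.$$

For fixed $\varepsilon$, this is a parameterized reduction.

**Correctness:** $(\Rightarrow)$ Let $(v_1,\dots,v_\kappa)$ be a clique. Starting at the root, treat each active gadget of type $(i,r)$ as follows. Activate its end terminal, and select the two items with value $\lfloor v_k/Q^{a-i}\rfloor$ in each register $k$. If $i=a$, select the edges of the clique. If $i<a$ and $r\ge1$, let $o$ consist of the next base-$Q$ digits of $v_1,\dots,v_\kappa$. Then select the retry items in $W(o)$ and the advance items $(x,h_x(o))$ for all $x$. Leave the active terminals unpruned.

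All active gadgets are sound, so there are no errors by (B). At most $(a+1)2^ap^a(2b)^j\le N^6$ active gadgets are reached through exactly $j$ retry items. The size of the raising is thus at most $3(r_0+1)N^9\le N^{10}\le|I|^\varepsilon$.

$(\Leftarrow)$ Suppose that there is no clique, and fix any raising. Call a gadget *pinned* if, in each register, all selected items have the same value. In a pinned gadget, at most one value is available per register. The *weight* of a gadget is the number of remaining leaves in its subtree plus the number of misclassified examples owned by it and its descendants.

*Claim: An active gadget of type $(i,r)$ that is pinned or not sound has weight at least $\Theta^r$.*

We use induction on $a-i+r$. For $r=0$, the claim holds because the gadget is active. For a gadget that is not sound, it follows from (A). So let the gadget be sound and pinned, and let $r\geq 1$. Then $i<a$, since otherwise Requirements 3 and 4 would make the available values a clique. Let $P$ be the set of its selected retry items.

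Suppose first that $|P|\ge\Theta$. By Requirement 1, each of the corresponding children is pinned or not sound. By induction, their total weight is at least $\Theta\cdot\Theta^{r-1}$.

Suppose now that $|P|<\Theta$. Fewer than $bQ$ options have their codewords in $P$, so some $h_x$ is injective on these options. By Requirement 5, some advance item $(x,y)$ is selected. At most one option $o$ has $W(o)\subseteq P$ and $h_x(o)=y$. If the child of this item is sound, Requirement 2 determines both $\lfloor v/Q\rfloor$ and $v\bmod Q$ for the value $v$ of any selected item in each of its registers. The child is therefore pinned or not sound. It has type $(i+1,r)$, so its weight is at least $\Theta^r$ by induction. This proves the claim.

The root gadget is active, and it is pinned because its registers have only the value $0$. Size plus errors is therefore at least

$$\Theta^{r_0}-1=X^{1-\gamma}-1\ge X^{1-5\gamma}\ge|I|^{1-\varepsilon}.\qquad\blacksquare$$

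Each of these data sets is classified perfectly by two cuts of $T$, namely $g_1\le1$ and $g_2\le-(\Omega-1)$. The no-instances thus also show, without any complexity assumption, that a rearrangement can beat every raising by a factor of order $|I|^{1-\varepsilon}$.

Finally, we show that approximation is necessary even if arbitrary trees may be output. The proof adapts the reduction of Harviainen et al. (2025a) for the parameter $d+\ell$.

**Proposition 4.2.** *Given $I$, $\ell$, and $t$, it is W[1]-hard with respect to $d+\ell$ to distinguish whether some raising of $T$ has size at most $\ell$ and at most $t$ errors, or no decision tree at all does.*

*Proof.* **Construction:** Let the Multicolored Clique instance have $M$ edges. Use features $f_k^+,f_k^-$ for $k\in[\kappa]$ and one more feature $g$. Unspecified coordinates are $0$. For each edge, create a red example with $(f_k^+,f_k^-)=(v,N-1-v)$ for each of its endpoints $v$, where $k$ is the class of $v$. Add $M$ copies of each of the following examples:

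- a red example at the origin;
- for each feature, a blue example with value $N$ in that feature;
- for $k\in[\kappa]$ and $x\in[N-1]$, a blue example with $(f_k^+,f_k^-)=(x,N-x)$;
- for each feature $f\ne g$ and each $x\in[N]$, a blue example with $(f,g)=(x,N)$.

The tree $T$ is a path with the cuts $f\le N-1,\dots,f\le0$ for each $f\ne g$, followed by $g\le0$. All right children are blue leaves, and the last left child is a red leaf. Every leaf receives $M$ copies of an example with its label, so $T$ is reasonable. Put $\ell=2\kappa+1$ and $t=M-\binom\kappa2$.

**Correctness:** Given a clique $(v_1,\dots,v_\kappa)$, keep the cuts $f_k^+\le v_k$ and $f_k^-\le N-1-v_k$ for all $k$, and the cut $g\le0$. Only edges outside the clique are misclassified.

Conversely, a tree with at most $t<M$ errors classifies all copied examples correctly. The path of the origin must then test each feature $f$ with a threshold $x_f\in[0,N)$. If the size is at most $\ell$, there are no other cuts, and all leaves off this path are blue.

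The third family of examples forces $\lfloor x_{f_k^+}\rfloor+\lfloor x_{f_k^-}\rfloor\le N-1$. So at most one vertex of each class is incident with correctly classified edges. There are at least $\binom\kappa2$ such edges, and hence they form a clique. ∎

Choosing $\varepsilon<1/\ell$ shows that the factor $1+\varepsilon$ on the errors in Theorem 3.1 cannot be replaced by $1$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

## 5 Outlook

With the number of features as the only parameter, optimal raising is essentially inapproximable. Its whole Pareto front can nevertheless be matched within $1+\varepsilon$ once cuts may be reordered and repeated.

Our scheme is a theoretical result, and we have not implemented it. The function $f$ is doubly exponential in a polynomial of $d_T$ and $\log(1/\varepsilon)$. It would be valuable to reduce this dependence, and to test whether resets speed up the exact dynamic program on data with large domains.

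The guarantee is relative to the raisings of the input tree, not to all decision trees. The input tree tells the algorithm which boxes to reset to. We leave open whether one can do without this guidance, that is, whether learning an optimal tree from scratch admits such a scheme for the parameter $d$ alone.

## References

Alekhnovich, M. and Razborov, A. A. Resolution is not automatizable unless W[P] is tractable. *SIAM Journal on Computing*, 38(4), 2008.

Almuallim, H. An efficient algorithm for optimal pruning of decision trees. *Artificial Intelligence*, 83(2), 1996.

Bentley, J. L. and Maurer, H. A. Efficient worst-case data structures for range searching. *Acta Informatica*, 13, 1980.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1), 1956.

Bohanec, M. and Bratko, I. Trading accuracy for simplicity in decision trees. *Machine Learning*, 15, 1994.

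Breiman, L., Friedman, J. H., Olshen, R. A., and Stone, C. J. *Classification and Regression Trees*. Wadsworth, 1984.

Chatterjee, S. and Goswami, S. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Annals of Statistics*, 49(5), 2021.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. *Parameterized Algorithms*. Springer, 2015.

Donoho, D. L. CART and best-ortho-basis: A connection. *Annals of Statistics*, 25(5), 1997.

Gahlawat, H. and Zehavi, M. Learning small decision trees with few outliers: A parameterized perspective. In *AAAI*, 2024.

Guha, S., Koudas, N., and Shim, K. Data-streams and histograms. In *STOC*, 2001.

Harviainen, J., Sommer, F., Sorge, M., and Szeider, S. Optimal decision tree pruning revisited: Algorithms and complexity. In *ICML*, 2025a. arXiv:2503.03576.

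Harviainen, J., Sommer, F., and Sorge, M. Improving decision trees through the lens of parameterized local search. arXiv:2510.12726, 2025b.

Hochbaum, D. S. and Maass, W. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 1985.

Kobourov, S. G., Löffler, M., Montecchiani, F., Pilipczuk, M., Rutter, I., Seidel, R., Sorge, M., and Wulms, J. The influence of dimensions on the complexity of computing decision trees. In *AAAI*, 2023.

Marx, D. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1), 2013.

Ordyniak, S. and Szeider, S. Parameterized complexity of small decision tree learning. In *AAAI*, 2021.

Papadimitriou, C. H. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

Quinlan, J. R. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

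Sleator, D. D. and Tarjan, R. E. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.
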